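\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,booktabs,setspace}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{Concavity Requirements for Slope Consistency of\\ Quasi-Maximum Likelihood in Binary Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-maximum likelihood estimator (QMLE) of a binary choice model can recover the slope up to scale even when its link $F$ is wrong. The standard theory assumes that $\log F$ and $\log(1-F)$ are concave, which excludes the Student $t$ links. This paper determines the weights $q$ for which concavity of $q\log F+(1-q)\log(1-F)$ is necessary, when the error depends on the covariates only through the true index. Under linearity in expectation, it is necessary for every $q\in[0,1]$. With elliptical covariates and Manski's median restriction, it is necessary exactly for $q\in[1/4,3/4]$. This interval becomes $[0,1]$ if the median restriction is dropped, and it becomes empty if the error is independent of the covariates. In particular, every Student $t$ link can produce an index almost uncorrelated with the true one, in a model with nearly normal covariates where logit and probit are slope consistent.
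\end{abstract}

\onehalfspacing

\section{Introduction}

The link in a binary choice model (BCM) is seldom believed to be the true error distribution. Logit and probit are chosen for convenience, while the cauchit and other Student $t$ links are recommended as more robust or more flexible.\footnote{See, e.g., \cite{liu} and \cite{koenker-yoon}.} Each of them defines a quasi-maximum likelihood estimator (QMLE), and one hopes that it at least gets the ratios of the slope coefficients right.

This paper asks which links can be trusted to do so. \cite{ruud} and \cite{li-duan} showed that a misspecified fit gives a multiple of the true slope when the covariates have a linear regression on the true index. \cite{cpy} studied this result for BCMs identified by the median restriction of \cite{manski-75,manski-85}. The global arguments in this literature rely on a concave criterion.\footnote{So do the related results of \cite{vijaykumar}. \cite{bruna} analyze a nonconvex criterion with spherical covariates, but with a correctly specified link.} Normal covariates are a known exception, which we attribute to \cite{li-duan}. For them, the part of a fitted index that is orthogonal to the true index acts as an independent random intercept, and so cannot raise the maximum. We are not aware of an earlier result that says how much concavity is necessary.

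We write the outcome as the sign of $V-U$ with $V=\alpha_0+X'\beta_0$, and let the law of $U$ depend on $X$ only through $V$. For a link $F$, the function
\[
\ell_q=q\log F+(1-q)\log(1-F),\qquad 0\le q\le1,
\]
is the expected log-likelihood of an observation with choice probability $q$. The usual assumption makes every $\ell_q$ concave. We show that none of this concavity can be given up if $\E(X|V)$ is only known to be linear. For elliptical $X$, the answer depends on the error. Concavity is necessary for all $q$ if the error is otherwise unrestricted, for exactly $1/4\le q\le3/4$ under the median restriction, and for no $q$ under independence. The middle case is our main result.

It follows that allowing heteroskedasticity in the index is not innocuous for heavy-tailed links. With elliptical covariates, they are slope consistent under independent errors, but they can be almost orthogonal to the truth under the median restriction. We also point out that the median restriction does not determine the sign of the limiting slope, even for logit. This corrects a statement in \cite{cpy}.

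Section~\ref{s-pre} sets out the model and the limit of the QMLE without concavity. Section~\ref{s-main} presents the results, and Section~\ref{s-con} concludes. All proofs are collected in the Appendix.

\section{Preliminaries}\label{s-pre}

Fix $m\ge2$, and let $(Y_i,X_i)$, $i=1,\ldots,n$, be a random sample from the BCM
\[
Y=\sgn(V-U),\qquad V=\alpha_0+X'\beta_0,
\]
where $X\in\RR^m$ and $\sgn(0)=1$. Write $\mathcal L$ for a law, and put $\Pi(v)=\PP\{Y=1|V=v\}$. Every model in the paper satisfies the following condition.

\begin{assumption}\label{a-model}
(a) $\beta_0\ne0$, $X$ has an everywhere positive Lebesgue density, and $\E|X|^2<\infty$, (b) $\mathcal L(U|X)=\mathcal L(U|V)$, and (c) $0<\Pi<1$.
\end{assumption}

\noindent
Part (b) is called \emph{index dependence}. We may specify a model by choosing any measurable $\Pi:\RR\to(0,1)$. Indeed, if $e$ is independent of $X$ with the logistic distribution function $\Lambda$, then $U=V-\Lambda^{-1}(\Pi(V))+e$ generates $\Pi$. If $v(\Pi(v)-1/2)>0$ for all $v\ne0$, we use instead
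\begin{equation}\label{hetero}
U=\frac{V}{\Lambda^{-1}(\Pi(V))}\,e,
\end{equation}
which generates $\Pi$ and has conditional median zero. This is a familiar device; see \cite{khan}.

By a \emph{link} we mean a distribution function $F$ with the following properties.

\begin{assumption}\label{a-link}
$F$ has a positive and continuously differentiable density $f$ on $\RR$, and $\log F(z)$ and $\log(1-F(z))$ are $O(z^2)$ as $|z|\to\infty$.
\end{assumption}

\noindent
The logistic, normal and Student $t$ distributions all qualify. With $H=\log(F/(1-F))$ and dots for derivatives, we have $\dot H>0$ and
\begin{equation}\label{deriv}
\dot\ell_q=(q-F)\dot H,\qquad \ddot\ell_q=(q-F)\ddot H-F(1-F)\dot H^2 .
\end{equation}

For $\theta=(\alpha,\beta')'\in\RR^{m+1}$, the sample and population criteria are
\[
Q_n(\theta)=\frac1n\sum_{i=1}^n\ell_{1\{Y_i=1\}}(\alpha+X_i'\beta),\qquad
Q(\theta)=\E\,\ell_{\Pi(V)}(\alpha+X'\beta).
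\]
A QMLE is any estimator with $Q_n(\hat\theta)\ge\sup Q_n-o_p(1)$. Since $Q$ may have several maximizers, we work with the set $\Theta_\ast$ of all of them.

\begin{lemma}\label{l-limit}
Let Assumptions \ref{a-model} and \ref{a-link} hold. Then $Q$ is continuous and tends to $-\infty$ as $|\theta|\to\infty$, the set $\Theta_\ast$ is nonempty and compact, and $\operatorname{dist}(\hat\theta,\Theta_\ast)\to_p0$.
\end{lemma}

\noindent
Assumptions \ref{a-model} and \ref{a-link} are maintained from now on.

\section{Concavity and Slope Consistency}\label{s-main}

We consider two conditions on the covariates and two on the error. In each pair, the second implies the first.

\begin{assumption}[Linearity in expectation]\label{a-lin}
$\E(X|V)$ is an affine function of $V$.
\end{assumption}

\begin{assumption}[Ellipticity]\label{a-ell}
Some nonsingular affine transformation of $X$ is spherically distributed.
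\end{assumption}

\begin{assumption}[Median restriction]\label{a-med}
$\med(U|X)=0$ almost surely.
\end{assumption}

\begin{assumption}[Independence]\label{a-ind}
$U$ is independent of $X$ and has median zero.
\end{assumption}

\noindent
A link is \emph{valid} for a class of models if, in each model of the class, every $(\alpha_\ast,\beta_\ast')'\in\Theta_\ast$ has $\beta_\ast=c_\ast\beta_0$ for some $c_\ast\in\RR$. The QMLE is \emph{slope consistent} if, in addition, $c_\ast>0$. We start from the known sufficient condition.

\begin{lemma}\label{l-concave}
Let Assumption \ref{a-lin} hold, and let $\log F$ and $\log(1-F)$ be concave. Then $Q$ has a unique maximizer, its slope is $c_\ast\beta_0$, and $c_\ast$ is positive, zero or negative according as $\cov(\Pi(V),V)$ is.
\end{lemma}

\noindent
The proportionality is due to \cite{li-duan}, and the sign rule is a population version of a result of \cite{owen}.

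The sign rule explains why we separate validity from slope consistency. Let $X$ be normal with $V\sim N(2,1)$, and let $\Pi$ equal $0.25$, $0.9$ and $0.6$ on $(-\infty,0)$, $[0,2)$ and $[2,\infty)$, respectively. With the error \eqref{hetero}, Assumptions \ref{a-lin}--\ref{a-med} hold. Yet, with $\varphi$ the standard normal density,
\[
\cov(\Pi(V),V)=0.65\,\varphi(2)-0.3\,\varphi(0)<0,
\]
so logit and probit have $c_\ast<0$. The conclusion $c_\ast>0$ in Lemma 3.2 and Theorem 3.3 of \cite{cpy} therefore needs the additional hypothesis $\cov(\Pi(V),V)>0$.\footnote{Step 2 of their proof uses the equivalent inequality $\E(V|U\le V)>\E(V|U>V)$, which does not follow from the median restriction.} All of our counterexamples below satisfy this hypothesis.

The next two lemmas treat independent errors, for which the two conditions on the covariates lead to opposite answers.

\begin{lemma}\label{l-linear}
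Suppose that $\ell_q$ is not concave for some $q\in[0,1]$. Then there is a model satisfying Assumptions \ref{a-lin} and \ref{a-ind} in which no maximizer of $Q$ has a slope proportional to $\beta_0$.
\end{lemma}

\begin{lemma}\label{l-indep}
Let Assumptions \ref{a-ell} and \ref{a-ind} hold. Then the QMLE is slope consistent for every link.
\end{lemma}

\noindent
Lemma~\ref{l-indep} is a short application of the Hoeffding--Fr\'echet rearrangement bound. It uses the monotonicity of $\Pi$, which is lost once the scale of $U$ may vary with $V$. The following two lemmas deal with that case and contain the main work of the paper.

\begin{lemma}\label{l-orth}
Suppose that $\ell_q$ is not concave for some $q\in[0,1]$, and let $\varepsilon>0$. Then there is a model with the following properties.
\begin{itemize}
\item[(a)] $X=S\xi$, where $\xi\sim N(0,I_m)$, and $S$ is independent of $\xi$, takes finitely many positive values, and has $\PP\{S=1\}>1-\varepsilon$.
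\item[(b)] $\cov(\Pi(V),V)>0$, so that logit and probit are slope consistent.
\item[(c)] Every maximizer of $Q$ has $\beta_\ast\ne0$ and $|\corr(X'\beta_\ast,V)|<\varepsilon$.
\end{itemize}
If $q\in[1/4,3/4]$, the model can be chosen to satisfy Assumption \ref{a-med} as well.
\end{lemma}

\begin{lemma}\label{l-sharp}
There is a symmetric link such that $\ell_q$ is not concave for any $q\notin[1/4,3/4]$, and yet, in every model satisfying Assumptions \ref{a-ell} and \ref{a-med}, every stationary point of $Q$ has a slope proportional to $\beta_0$.
\end{lemma}

\noindent
The constants have a simple interpretation. Near $\beta=0$, the intercept is set by the mean of $\Pi(V)$. The curvature in $\beta$ is set by a mean of $\Pi(V)$ weighted by squared covariates, and rare large covariates can control this second mean without affecting the first. By symmetry, about half of them have $V<0$, where $\Pi\le1/2$, and half have $V>0$, where $\Pi\ge1/2$. Their average choice probability thus ranges between $1/4$ and $3/4$. The proofs turn this local picture into global statements.

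Call $q\in[0,1]$ a \emph{necessary weight} for a class of models if $\ell_q$ is concave for every link that is valid for the class.

\begin{theorem}\label{main}
For each $m\ge2$, the sets of necessary weights are as follows.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
& Index dependence & With median & With\\
& only & restriction & independence\\
\midrule
Linearity in expectation & $[0,1]$ & $[0,1]$ & $[0,1]$\\
Ellipticity & $[0,1]$ & $[1/4,3/4]$ & $\emptyset$\\
\bottomrule
\end{tabular}
\end{center}
In the four classes with entry $[0,1]$, a link is valid if and only if $\log F$ and $\log(1-F)$ are concave. In the class with entry $\emptyset$, every link is valid.
\end{theorem}

\noindent
The function $\ell_{1/2}=\frac12\log(F(1-F))$ tends to $-\infty$ in both directions. If it is concave, both tails of $F$ must therefore decay at least exponentially. Hence Lemma~\ref{l-orth} applies, with the median restriction, to every link with a heavier tail. This includes the Student $t$ link with any finite degrees of freedom, however close it is to probit.

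\section{Concluding Remarks}\label{s-con}

Concavity is usually listed among the regularity conditions for slope consistency. Under linearity in expectation it is in fact equivalent to validity of the link. With elliptical covariates, the median restriction reduces the necessary weights from $[0,1]$ to $[1/4,3/4]$, and independence removes them all.

Two limits of the analysis should be noted. For elliptical covariates under the median restriction, we have found the necessary weights exactly, but we have not described all valid links, and we do not claim that concavity at those weights is sufficient. Also, the models in Lemma~\ref{l-orth} have small limiting slopes and rare large covariates. They rule out a general consistency theorem, but do not measure the bias in a typical application.

\appendix
\section*{Appendix: Mathematical Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

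We repeatedly use that $\ell_q\le0$ and that, for $0<q<1$, $\ell_q$ is uniquely maximized at $F^{-1}(q)$ and tends to $-\infty$ at $\pm\infty$. Define $k_r(q,u)$ by
\begin{equation}\label{taylor}
\ell_q(r+u)=\ell_q(r)+\dot\ell_q(r)u+u^2k_r(q,u),\qquad k_r(q,0)=\ddot\ell_q(r)/2 .
\end{equation}
This function is continuous and is affine in $q$. By Assumption~\ref{a-link}, it is bounded on $[0,1]\times\RR$, uniformly over $r$ in compact sets. Since $\ell_q\le0$,
\begin{equation}\label{ktail}
\limsup_{|u|\to\infty}\ \sup_{0\le q\le1}k_r(q,u)\le0 .
\end{equation}
With $D=\alpha-r+X'\beta$, it follows from \eqref{deriv} and \eqref{taylor} that
\begin{equation}\label{expand}
Q(\alpha,\beta)-Q(r,0)=\dot H(r)\,\E\big[(\Pi(V)-F(r))D\big]+\E\big[D^2k_r(\Pi(V),D)\big].
\end{equation}
In particular, $Q$ is differentiable at $(r,0)$, and this point is stationary if and only if $\E\Pi(V)=F(r)$ and $\cov(\Pi(V),X)=0$. We write $e_j$ for the $j$th unit vector. When $V$ is a function of the first covariate $X_1$, we write $P(t)=\PP\{Y=1|X_1=t\}$.

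\subsection{Proof of Lemma \ref{l-limit}}

Continuity follows from dominated convergence. Let $|\theta_j|\to\infty$ and $\theta_j/|\theta_j|\to u$. Since $(1,X')u\ne0$ almost surely, $|(1,X')\theta_j|\to\infty$ almost surely, and Fatou's lemma gives $Q(\theta_j)\to-\infty$. Hence $\Theta_\ast$ is nonempty and compact.

For the last claim we use Wald's theorem \citep[Theorem 5.14]{vdv}. It applies to a compact metric parameter space and a criterion for one observation that is bounded above and upper semicontinuous, with measurable suprema over balls. It states that near maximizers of the sample mean approach the set of maximizers of the expectation in probability. Compactify $\RR^{m+1}$ by adding the unit directions $u$ at infinity. At $u$, let the log-likelihood be $-\infty$ if $Y(1,X')u<0$, and zero otherwise. This extension meets the conditions, and its expectation is $-\infty$ at every added point because $0<\Pi<1$. \qed

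\subsection{Proof of Lemma \ref{l-concave}}

The affine function $q\mapsto\ddot\ell_q(z)$ is nonpositive at $0$ and $1$, and by \eqref{deriv} it is negative at $F(z)$. It is therefore negative on $(0,1)$. Thus $Q$ is strictly concave and has a unique maximizer $\theta_\ast$. If $\beta$ is not proportional to $\beta_0$, then $Z=\alpha+X'\beta$ is nondegenerate given $V$. Replacing $Z$ by $\E(Z|V)$, which is affine in $V$, then strictly increases $Q$ by Jensen's inequality. Hence $\beta_\ast=c_\ast\beta_0$.

Choose $r$ with $F(r)=\E\Pi(V)$. Since $k_r\le0$ by concavity, \eqref{expand} gives
\[
0\le Q(\theta_\ast)-Q(r,0)\le\dot H(r)\,c_\ast\cov(\Pi(V),V).
\]
If the covariance is zero, then $\theta_\ast=(r,0)$ by uniqueness. Otherwise $(r,0)$ is not stationary, so the first inequality is strict. \qed

\subsection{Proof of Lemma \ref{l-linear}}

By continuity, we may take $0<q<1$ and $z_0$ with $\ddot\ell_q(z_0)>0$. Choose a compact nondegenerate interval $I$ to the left of $z_0$ on which $F<q$. Let $P$ be a continuous, strictly increasing distribution function with $P=F$ on $I$ and $P(z_0)=q$. Set $\beta_0=e_1$ and $\alpha_0=-P^{-1}(1/2)$, and let $U$ be independent of $X$ with distribution function $P(\cdot-\alpha_0)$. Then Assumption~\ref{a-ind} holds, and the choice probability is $P(X_1)$.

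Let $X_1$ have law $(1-\epsilon)\mathrm{Unif}(I)+\epsilon N(0,1)$. Over slopes proportional to $\beta_0$, the criterion is $Q^\epsilon(\alpha,c)=\E\ell_{P(X_1)}(\alpha+cX_1)$. As in Lemma~\ref{l-limit}, it is continuous and tends to $-\infty$ at infinity, also for $\epsilon=0$. Moreover, $Q^0$ is uniquely maximized at $(0,1)$. A maximizer $(\alpha_\epsilon,c_\epsilon)$ of $Q^\epsilon$ satisfies
\[
(1-\epsilon)Q^0(\alpha_\epsilon,c_\epsilon)\ge Q^\epsilon(\alpha_\epsilon,c_\epsilon)\ge Q^\epsilon(0,1)\to Q^0(0,1),
\]
so it tends to $(0,1)$ as $\epsilon\to0$. We can therefore fix $\epsilon>0$ and a compact interval $J$ around $z_0$ such that $\ddot\ell_{P(t)}(\alpha_\epsilon+c_\epsilon t)>0$ for $t\in J$.

For $j\ge2$, put $X_j=\sigma(X_1)\xi_j$. Here the $\xi_j$ are standard normal and independent of each other and of $X_1$, while $\sigma=1$ on $J$ and $\sigma=\tau>0$ off $J$. Assumptions \ref{a-model} and \ref{a-lin} hold, and $Q^\epsilon$ does not depend on $\tau$. Now add $sX_2$ to the index $\alpha_\epsilon+c_\epsilon X_1$. By \eqref{taylor}, the event $\{X_1\in J\}$ contributes
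\[
\frac{s^2}{2}\,\E\Big[1\{X_1\in J\}\,\ddot\ell_{P(X_1)}(\alpha_\epsilon+c_\epsilon X_1)\Big]+o(s^2)
\]
to the change in $Q$, whatever $\tau$ is. Fix $s$ that makes this positive. The contribution of $\{X_1\notin J\}$ tends to zero as $\tau\to0$, by dominated convergence. Hence $\max Q>\max Q^\epsilon$ for small $\tau$. \qed

\subsection{Proof of Lemma \ref{l-indep}}

An affine transformation of $X$ only reparametrizes the index, so we may take $X$ spherical. Suppose that $\beta\ne0$ is not a positive multiple of $\beta_0$. The indices $Z=\alpha+X'\beta$ and $\tilde Z=\alpha+|\beta|X'\beta_0/|\beta_0|$ have the same law. For all $u$ and $z$,
\[
\PP\{V\ge u,Z>z\}<\min\big(\PP\{V\ge u\},\PP\{Z>z\}\big)=\PP\{V\ge u,\tilde Z>z\}.
\]
The inequality is strict because each of the two half-spaces has an open subset outside the other. We have $Q(\theta)=\E\ell_0(Z)+\E[1\{V\ge U\}H(Z)]$. Replacing $Z$ by $\tilde Z$ thus increases $Q$ by
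\[
\iint\dot H(z)\Big(\PP\{V\ge u,\tilde Z>z\}-\PP\{V\ge u,Z>z\}\Big)\,dz\,\PP\{U\in du\}>0 .
\]
Finally, $\Pi$ is a distribution function and $V$ has full support, so $\cov(\Pi(V),V)>0$. By \eqref{expand}, no point with $\beta=0$ is a maximizer. \qed

\subsection{Proof of Lemma \ref{l-orth}}

The proof has four steps. We first construct a normal model whose criterion peaks at $\beta=0$ and falls faster along $e_1$ than in the other directions. We then add rare large covariates, spread over many scales, which make this point unstable. The third step bounds the gain in each direction, and the fourth locates the global maximizers.

\paragraph{Step 1:}
Choose $r$ with $\ddot\ell_q(r)>0$. After moving $(q,r)$ slightly, we may assume that $0<q<1$, that $p=F(r)\ne1/2$, and that $1/4<q<3/4$ if $q$ was in $[1/4,3/4]$. In the latter case put $q_\pm=q\pm1/4$, so that
\begin{equation}\label{qpm}
0<q_-<1/2<q_+<1 .
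\end{equation}
Otherwise put $q_\pm=q$. Write $k=k_r$ and $\theta^\circ=(r,0)$. Then $k(q,0)>0$. Also $k(p,u)<0$ for all $u$, since $r$ uniquely maximizes $\ell_p$ and $\ddot\ell_p(r)<0$.

Fix $\eta>0$ such that $q_\pm\in[\eta,1-\eta]$ and $[p-2\eta,p+2\eta]\subset[\eta,1-\eta]\setminus\{1/2\}$. All models below have $\PP\{S=1\}\ge1/2$ and choice probabilities in $[\eta,1-\eta]$. They therefore satisfy
\[
Q(\theta)\le\eta\,\E\ell_{1/2}(\alpha+\xi'\beta),\qquad Q(\theta^\circ)\ge2\ell_{1/2}(r).
\]
Consequently, one compact set $\Theta_1$ contains $\theta^\circ$ and the maximizers of all these models.

For $0<|\lambda|<\eta$, define
\[
P_\infty(t)=p+\lambda\big(1\{|t|>1\}-\PP\{|\xi_1|>1\}\big).
\]
Then $\E P_\infty(\xi_1)=p$ and $\E[P_\infty(\xi_1)\xi_1]=0$, while $p_1=\E[P_\infty(\xi_1)\xi_1^2]$ differs from $p$ in the direction of $\lambda$. The affine function $k(\cdot,0)$ is not constant, so we can choose the sign of $\lambda$ to make
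\[
\Delta=k(p,0)-k(p_1,0)>0 .
\]
Let $Q^\infty$ be the criterion for $X=\xi$ and $P=P_\infty$. For a unit vector $(a,b)$ and $d\ge0$, \eqref{expand} gives
\[
Q^\infty\big(\theta^\circ+d(a,b)\big)-Q^\infty(\theta^\circ)=d^2\,\E\Big[(a+\xi'b)^2k\big(P_\infty(\xi_1),d(a+\xi'b)\big)\Big].
\]
At $\lambda=0$, the expectation is continuous and negative on the compact set of $(d,a,b)$ with $d\le\operatorname{diam}\Theta_1$. It changes by $O(|\lambda|)$, uniformly on that set. We may thus fix $\lambda$ so small that $\theta^\circ$ is the unique maximizer of $Q^\infty$. Finally, choose $K>0$ such that
\begin{equation}\label{gamma}
\gamma=k(p,0)+Kk(q,0)\in(0,\varepsilon^2\Delta).
\end{equation}

\paragraph{Step 2:}
For large $N$, let $S$ equal $s_j=N2^j$ with probability $K/(Ns_j^2)$ for $j=1,\ldots,N$, and let $S=1$ otherwise. Then
\begin{equation}\label{scale}
\PP\{S>1\}\le\E[S1\{S>1\}]\le K/N^2,\qquad \E[S^21\{S>1\}]=K .
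\end{equation}
Put $X=S\xi$ and
\[
P_N(t)=\begin{cases}
q_-&\text{if }t<-\sqrt N,\\
P_\infty(t)+(x_N+y_Nt)1\{|t|\le1\}&\text{if }|t|\le\sqrt N,\\
q_+&\text{if }t>\sqrt N,
\end{cases}
\]
where $x_N$ and $y_N$ solve $\E P_N(X_1)=p$ and $\E[P_N(X_1)X_1]=0$. By symmetry these are two separate linear equations, and their coefficients are bounded away from zero. By \eqref{scale}, $x_N,y_N\to0$. For large $N$, $P_N$ thus stays within $2\eta$ of $p$ on $[-\sqrt N,\sqrt N]$.

Let $Q^N$ be the criterion of this model. Symmetry also gives $\E[P_N(X_1)X_j]=0$ for $j\ge2$, so the linear term in \eqref{expand} vanishes. Hence
\[
Q^N\big(\theta^\circ+d(a,b)\big)-Q^N(\theta^\circ)=d^2B_N(d,a,b),
\]
where $B_N(d,a,b)=\E\big[(a+X'b)^2k\big(P_N(X_1),d(a+X'b)\big)\big]$.

\paragraph{Step 3:}
Let $d_N\to0$ with $d_N\ge0$, and let unit vectors $(a_N,b_N)$ converge to $(a,b)$. We show that
\begin{equation}\label{gain}
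\limsup_{N\to\infty}B_N(d_N,a_N,b_N)\le k(p,0)a^2+\gamma|b|^2-\Delta b_1^2,
\end{equation}
and that $B_N$ converges to the right-hand side if $d_N=0$ for all $N$.

By dominated convergence, the contribution of $\{S=1\}$ to $B_N$ tends to
\begin{equation}\label{narrow}
\E\big[(a+\xi'b)^2k(P_\infty(\xi_1),0)\big]=k(p,0)(a^2+|b|^2)-\Delta b_1^2 .
\end{equation}
On $\{S>1\}$, by \eqref{scale} and the boundedness of $k$, we may replace the factor $(a_N+S\xi'b_N)^2$ by $S^2(\xi'b_N)^2$ at a cost of $o(1)$. Furthermore, $P_N(s_j\xi_1)=q_\pm$ whenever $\pm\xi_1>N^{-1/2}$. Averaging over $\xi$ and $-\xi$, we find that the contribution of $\{S>1\}$ is
\begin{equation}\label{wide}
\frac KN\sum_{j=1}^N\E\Big[(\xi'b_N)^2\,\bar k\big(d_Na_N,\ d_Ns_j\sgn(\xi_1)\xi'b_N\big)\Big]+o(1),
\end{equation}
where $\bar k(x,u)=\frac12\big(k(q_+,x+u)+k(q_-,x-u)\big)$.

We have $\bar k(0,0)=k(q,0)>0$. Let $\tau>0$. By continuity and \eqref{ktail}, there are $0<u_0<u_1$ such that
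\[
\bar k(x,u)\le k(q,0)+\tau\quad\text{whenever }|x|\le u_0\text{ and }|u|\notin[u_0,u_1].
\]
The scales $s_j$ double with $j$. For each value of $\xi$, the second argument of $\bar k$ in \eqref{wide} therefore has modulus in $[u_0,u_1]$ for at most $1+\log_2(u_1/u_0)$ indices $j$. These indices contribute $O(1/N)$. Since $\tau$ is arbitrary, the upper limit of \eqref{wide} is at most $Kk(q,0)|b|^2$. If $d_N=0$, this is its limit. Adding \eqref{narrow} proves both claims.

\paragraph{Step 4:}
Step 3 gives $B_N(0,0,e_2)\to\gamma>0$. Since $B_N$ is continuous in $d$, the point $\theta^\circ$ does not maximize $Q^N$ for large $N$. Let $\theta_N\in\Theta_1$ be any maximizers. Dropping the nonpositive contribution of $\{S>1\}$, and using uniform convergence of the remainder on $\Theta_1$, we obtain
\[
Q^\infty(\theta^\circ)=Q^N(\theta^\circ)\le Q^N(\theta_N)\le Q^\infty(\theta_N)+o(1).
\]
Thus $\theta_N\to\theta^\circ$ by Step 1. Write $\theta_N=\theta^\circ+d_N(a_N,b_N)$ with $d_N>0$ and a unit vector $(a_N,b_N)$. Then $B_N(d_N,a_N,b_N)\ge0$, so every limit point $(a,b)$ makes the right-hand side of \eqref{gain} nonnegative. Since $k(p,0)<0$, this forces $b\ne0$, and \eqref{gamma} gives $b_1^2\le\gamma|b|^2/\Delta<\varepsilon^2|b|^2$. For all large $N$, every maximizer therefore lies in the open set
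\[
O=\{\theta:|\beta_1|<\varepsilon|\beta|\}.
\]

Fix such an $N$, large enough for (a). The maximum of $Q^N$ on the compact set $\Theta_1\setminus O$ is strictly below its global maximum. This remains true after a small increase in $y_N$, which makes $\cov(P_N(X_1),X_1)>0$. Take $\beta_0=e_1$. Then (b) holds, and so does (c), because $\corr(X'\beta,V)=\beta_1/|\beta|$.

Finally, set $\alpha_0=-\sqrt N$ if $p<1/2$, and $\alpha_0=\sqrt N$ if $p>1/2$. Under \eqref{qpm}, $\Pi(v)=P_N(v-\alpha_0)$ satisfies $v(\Pi(v)-1/2)>0$ for $v\ne0$. The error \eqref{hetero} then satisfies Assumption~\ref{a-med}. \qed

\subsection{Proof of Lemma \ref{l-sharp}}

We define the link in the first step. The second step expresses the score orthogonal to $\beta_0$ as an average of integrals over discs. The last two steps show that this average is negative at any stationary point whose slope is not proportional to $\beta_0$.

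\paragraph{Step 1:}
Let $\kappa=7/40$ and $\delta=10^{-4}$. Define $h$ by
\[
h(0)=-\log7,\qquad\dot h(0)=1,\qquad\ddot h(u)=\kappa(1-|u|/\delta)_+ .
\]
It has a unique zero, which lies in $(1.9,2)$ and which we denote by $-z_0$. Put $H(z)=h(z-z_0)$ for $z\le0$, extend $H$ as an odd function, and let $F=\Lambda\circ H$. Since $H$ is linear near zero, $F$ is a symmetric link. We have $F(z_0)=1/8$, $|\dot H-1|\le\delta$ and $f\le0.26$. The function $\ddot H$ vanishes outside the $\delta$-neighborhoods of $\pm z_0$, and $\int|\ddot H|=2\kappa\delta$. By \eqref{deriv},
\[
\ddot\ell_q(z_0)=\kappa(q-3/4),\qquad\ddot\ell_q(-z_0)=\kappa(1/4-q).
\]
Hence $\ell_q$ is not concave for any $q\notin[1/4,3/4]$.

The function $A=(3/4-F)\kappa-F(1-F)\dot H^2$ satisfies $A(z_0)=0$ and $|\dot A|\le1$. For $0<|z-z_0|\le0.03$ we have $F(z)<1/4$, and therefore
\begin{align}
\ddot\ell_{1/2}(z)+\frac\kappa4&=A(z)-\Big(\frac12-F(z)\Big)\big(\kappa-\ddot H(z)\big)\notag\\
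&\le|z-z_0|-\frac\kappa4\min\Big\{1,\frac{|z-z_0|}{\delta}\Big\}<0,\label{peak}
\end{align}
where the last inequality uses $\kappa/4>0.03>\delta$.

\paragraph{Step 2:}
Suppose that $Q$ has a stationary point whose slope is not proportional to $\beta_0$. After an affine transformation, we may assume that $X$ is spherical, that $V$ is an increasing affine function of $X_1$, and that the fitted index is
\[
Z=\alpha+cX_1+sX_2,\qquad c^2+s^2=1,\quad s>0 .
\]
According as $\E V\le0$ or $\E V>0$, the median restriction gives
\begin{equation}\label{sides}
\text{(i) } P(t)\le1/2\text{ for }t<0,\qquad\text{or}\qquad\text{(ii) } P(t)\ge1/2\text{ for }t>0 .
\end{equation}
Since $F$ and $X$ are symmetric, replacing $(P(t),\alpha)$ by $(1-P(-t),-\alpha)$ preserves stationarity and interchanges (i) and (ii). We may thus assume $\alpha\le0$. As $\dot\ell_q$ is bounded, we may differentiate under the expectation to get
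\begin{equation}\label{foc}
\E\,\dot\ell_{P(X_1)}(Z)=0,\qquad\E\big[\dot\ell_{P(X_1)}(Z)X_2\big]=0 .
\end{equation}

Write $(X_1,X_2)=R(\cos\phi,\sin\phi)$, where $R>0$ and $\phi$ is uniform and independent of $R$. Let $D_\rho$ be the centered disc of radius $\rho$, and put $g(t,w)=\dot\ell_{P(t)}(\alpha+ct+sw)$. The substitution $t=\rho\cos\phi$ gives
\begin{align*}
\int_0^{2\pi}g(\rho\cos\phi,\rho\sin\phi)\,\rho\sin\phi\,d\phi
&=\int_{-\rho}^{\rho}\Big[g\big(t,\sqrt{\rho^2-t^2}\big)-g\big(t,-\sqrt{\rho^2-t^2}\big)\Big]dt\\
&=s\,\Gamma(\rho),
\end{align*}
where
\[
\Gamma(\rho)=\iint_{D_\rho}\ddot\ell_{P(t)}(\alpha+ct+sw)\,dt\,dw .
\]
The second equation in \eqref{foc} thus says that $\E\Gamma(R)=0$. We derive a contradiction by showing that $\E\Gamma(R)<0$.

\paragraph{Step 3:}
Here we treat $\rho\ge0.01$. Under $z=\alpha+ct+sw$, Lebesgue measure on $D_\rho$ has the image density
\[
\omega(z)=2\sqrt{\big(\rho^2-(z-\alpha)^2\big)_+}\,,
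\]
which is concave on its support. Let $|z|\le2.5$ and $\omega(z)>0$. The farther endpoint of the support is at distance at least $0.01$ from $z$. By concavity, $\omega\ge\omega(z)/2$ on the interval of length $0.005$ that runs from $z$ toward that endpoint. Hence $\omega(z)\le400\int_{-3}^3\omega$, and
\[
\int|\ddot H|\,\omega\le800\kappa\delta\int_{-3}^3\omega=0.014\int_{-3}^3\omega .
\]
On $[-3,3]$ we have $F(1-F)\dot H^2\ge0.04$. Since $\ddot\ell_q\le|\ddot H|-F(1-F)\dot H^2$ for all $q$, it follows that
\begin{equation}\label{large}
\Gamma(\rho)\le-\frac12\int F(1-F)\dot H^2\,\omega<0\qquad\text{for }\rho\ge0.01 .
\end{equation}

\paragraph{Step 4:}
It remains to account for $\rho<0.01$. There are three cases.

First, let $|\alpha-z_0|>0.02$. Since $\alpha\le0$, we then have $\ddot H(\alpha+ct+sw)=0$ throughout $D_\rho$, and $\Gamma(\rho)<0$ by \eqref{deriv}. Together with \eqref{large}, this gives $\E\Gamma(R)<0$.

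Second, let $|\alpha-z_0|\le0.02$ and let (i) in \eqref{sides} hold. On $D_\rho$, the point $z=\alpha+ct+sw$ is within $0.03$ of $z_0$, so $0\le\ddot H(z)\le\kappa$. By \eqref{peak}, almost everywhere on $D_\rho$,
\[
\ddot\ell_{P(t)}(z)=\ddot\ell_{1/2}(z)+\Big(P(t)-\frac12\Big)\ddot H(z)<-\frac\kappa4+\frac\kappa2\,1\{t>0\}.
\]
The right-hand side integrates to zero over $D_\rho$. Again $\Gamma(\rho)<0$, and $\E\Gamma(R)<0$.

Third, let $|\alpha-z_0|\le0.02$ and let (ii) hold, so that $\E P(X_1)\ge1/4$. The first equation in \eqref{foc} reads $\E[(P(X_1)-F(Z))\dot H(Z)]=0$, which implies $\E F(Z)\ge1/4-\delta$. On $\{R\le1/4\}$ we have $Z\le z_0+0.27$, and hence $F(Z)\le1/8+0.26\times0.27<0.2$. It follows that $\PP\{R>1/4\}\ge0.04$. For $\rho>1/4$, \eqref{large} gives
\[
\Gamma(\rho)\le-0.02\operatorname{area}(D_{1/4})<-0.003 .
\]
For $\rho<0.01$, we have $\Gamma(\rho)\le\kappa\operatorname{area}(D_{0.01})<6\times10^{-5}$. At all other radii $\Gamma$ is negative by \eqref{large}. Therefore
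\[
\E\Gamma(R)<6\times10^{-5}-0.04\times0.003<0 ,
\]
which completes the proof. \qed

\subsection{Proof of Theorem \ref{main}}

The functions $\log F$ and $\log(1-F)$ are concave if and only if every $\ell_q$ is. By Lemma~\ref{l-concave}, such a link is valid for all six classes. Any other link is invalid for the three classes in the first row by Lemma~\ref{l-linear}, and for the first class in the second row by Lemma~\ref{l-orth}. This gives the four entries $[0,1]$ and the stated equivalence.

Under ellipticity and the median restriction, every $q\in[1/4,3/4]$ is necessary by Lemma~\ref{l-orth}. No other weight is necessary, since the link in Lemma~\ref{l-sharp} is valid.

Under ellipticity and independence, every link is valid by Lemma~\ref{l-indep}. For the Cauchy link, each $\ell_q$ is nonconstant and $O(\log|z|)$ as $|z|\to\infty$, so it is not concave. Hence no weight is necessary. \qed

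\begin{thebibliography}{99}

\bibitem[Bruna et~al.(2023)]{bruna}
Bruna, J., L. Pillaud-Vivien, and A. Zweig (2023): ``On Single Index Models beyond Gaussian Data,'' arXiv:2307.15804.

\bibitem[Chang et~al.(2025)]{cpy}
Chang, Y., J. Y. Park, and G. Yan (2025): ``Slope Consistency of Quasi-Maximum Likelihood Estimator for Binary Choice Models,'' arXiv:2505.02327, version of March 2026.

\bibitem[Khan(2013)]{khan}
Khan, S. (2013): ``Distribution Free Estimation of Heteroskedastic Binary Response Models Using Probit/Logit Criterion Functions,'' \emph{Journal of Econometrics}, 172, 168--182.

\bibitem[Koenker and Yoon(2009)]{koenker-yoon}
Koenker, R., and J. Yoon (2009): ``Parametric Links for Binary Choice Models: A Fisherian--Bayesian Colloquy,'' \emph{Journal of Econometrics}, 152, 120--130.

\bibitem[Li and Duan(1989)]{li-duan}
Li, K.-C., and N. Duan (1989): ``Regression Analysis under Link Violation,'' \emph{Annals of Statistics}, 17, 1009--1052.

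\bibitem[Liu(2004)]{liu}
Liu, C. (2004): ``Robit Regression: A Simple Robust Alternative to Logistic and Probit Regression,'' in \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, ed. by A. Gelman and X.-L. Meng, 227--238. Wiley.

\bibitem[Manski(1975)]{manski-75}
Manski, C. F. (1975): ``Maximum Score Estimation of the Stochastic Utility Model of Choice,'' \emph{Journal of Econometrics}, 3, 205--228.

\bibitem[Manski(1985)]{manski-85}
Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27, 313--333.

\bibitem[Owen and Roediger(2014)]{owen}
Owen, A. B., and P. A. Roediger (2014): ``The Sign of the Logistic Regression Coefficient,'' arXiv:1402.0845.

\bibitem[Ruud(1983)]{ruud}
Ruud, P. A. (1983): ``Sufficient Conditions for the Consistency of Maximum Likelihood Estimation Despite Misspecification of Distribution in Multinomial Discrete Choice Models,'' \emph{Econometrica}, 51, 225--228.

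\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vijaykumar and Lazar Reich(2022)]{vijaykumar}
Vijaykumar, S., and C. Lazar Reich (2022): ``Classification as Direction Recovery: Improved Guarantees via Scale Invariance,'' arXiv:2205.08633.

\end{thebibliography}

\end{document}
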